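# The exact price of sample selection bias in binary classification

Claude

*Autonomous unpublished manuscript*

We determine how well a binary classifier can be learned from a selected sample under an arbitrary assumption on labels and selection. For every set of conditional distributions $p(y,s|x)$ and every comparison class, the minimax excess test risk converges to a quantity given by a shattering condition. A corresponding dimension determines the sample complexity up to a polynomial. This yields a necessary and sufficient condition for learnability, which extends to assumptions on the test marginal.

The second part draws consequences. When the marginal is unrestricted, unlabeled data add exactly one linear equation to the formula, and nothing if the number of rejected points is unknown. Under covariate shift they never make an unlearnable problem learnable. Heckman's model with a nonparametric selection equation is identifiable but not learnable.

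## 1.1 Introduction

A label is often recorded only for cases that someone has chosen, and the choice may depend on the label. A biopsy, for instance, is ordered when a physician suspects a tumor, partly for reasons absent from the patient's file. A classifier trained on biopsied patients is nevertheless applied to everyone, so some assumption has to connect the two populations. Machine learning mostly assumes covariate shift [Zadrozny, 2004]. Econometrics models the selection process [Heckman, 1979] or works with bounds and minimax regret [Manski, 2007].

Hein [2009] analyzed the general problem at the level of distributions. He found when the training and test Bayes classifiers coincide, and showed that unlabeled data certify the test label in some regions. He left open which assumptions make the problem solvable and how the value of additional information can be characterized. He also asked whether reweighting is sound, since it plays down exactly the certified regions.

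For a learner with a finite sample, identification is not enough. Robins and Ritov [1997] and Ben-David and Urner [2012] give identified problems that cannot be solved uniformly. Cai et al. [2025] characterize the identifiability of treatment effects for arbitrary classes of selection mechanisms, and obtain sample bounds under further capacity and robustness conditions. Wang et al. [2020] give sufficient conditions for learning deterministic labels from indirect observations. Exact combinatorial characterizations are known when the labels are observed. The closest to ours are those of Hu and Peale [2023], who use sets shattered by two classes, and Bressan et al. [2025], who describe the attainable losses in realizable learning through cubes of labels.

We give an exact characterization when labels are selected and noisy, with no condition on the model or on the comparison class. There turns out to be only one obstruction: two families of mechanisms vary freely on the same points, look alike on average, and call for different predictions. The worst such configuration gives the limiting minimax excess risk, with no loss in constants (Theorem 1.2). Theorem 1.9 extends this to assumptions on the marginal. Sections 1.5 and 1.6 apply the formula to unlabeled data and to reweighting.

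The lower bound uses the mixing argument of Robins and Ritov and of Ben-David and Urner. The main work is the converse. It uses prediction from the patterns on a sample [Haussler et al., 1994], the pinning method [Montanari, 2008, Raghavendra and Tan, 2012], a weighted form of the shattering lemmas of Karpovsky and Milman [1978] and Pajor [1985], and the fractional Helly property of intervals [Abbott and Katchalski, 1979]. We prove the versions we need.

## 1.2 Assumptions, data and regret

The input space $\mathcal X$ is a standard Borel space, $y\in\{-1,+1\}$ is the label, and $s\in\{0,1\}$ indicates selection. The test distribution is $p(x,y)$, with marginal $\mu$. The training distribution is $p(x,y|s=1)$.

**Assumptions.** A *mechanism* is a measurable conditional distribution $p(y,s|x)$, defined for $x$ in a nonempty Borel set. A *model* $\mathcal M$ is any nonempty set of mechanisms. Except in Section 1.4, $\mu$ may be any distribution on the domain of the mechanism. As in Alon et al. [2021], the domains can express conditions such as a gap between clusters.

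Let $H$ be any nonempty class of classifiers and let $R$ denote test error. The *regret* of a learner is its expected test error minus $\inf_{h\in H}R(h)$. Learners may randomize and need not output a member of $H$. If $H$ contains all classifiers, the regret is the excess over the Bayes risk.

**Data.** We distinguish three sampling schemes. The last two correspond to the two types of unlabeled data in Hein [2009].

- *Scheme 0.* The learner receives $n$ independent points from the training distribution.
- *Scheme 1.* Out of $n$ independent draws from the population, it receives $(x,y)$ for each selected one and a blank for each rejected one. It also receives $n$ further independent points from $\mu$.
- *Scheme 2.* It receives $n$ independent copies of $(x,z)$, where $z=sy$.

We write $\mathcal E_n$ for the minimax regret in scheme 2. The problem is *learnable* if $\lim_n\mathcal E_n\le0$, and likewise for the other schemes.

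**States.** A *state* is a joint distribution of $(h,y,s)$ on $\{-1,+1\}^2\times\{0,1\}$. Let $\mathcal U$ be the simplex of states, with the $\ell_1$ norm. A mechanism and a classifier $h\in H$ assign to each $x$ in the domain the state $u(x)$, the law of $(h(x),y,s)$ given $x$. Let $\mathcal C$ be the class of all these maps.

For a state $w$, let $q(w)$ be the law of $z=sy$, and put
$$\eta(w)=\mathbf E_w[y],\qquad \pi(w)=w(s=1),\qquad \eta_{\rm tr}(w)=\mathbf E_w[y\,|\,s=1].$$
Relative to $h$, predicting $+1$ with probability $r$ costs
$$\ell(w,r)=r\,w(y=-1)+(1-r)\,w(y=+1)-w(y\ne h).$$
In particular,
$$\ell(w,r)=(1-r)\,\eta(w)\ \text{ if } h=+1 \text{ surely},\qquad \ell(w,r)=-r\,\eta(w)\ \text{ if } h=-1\text{ surely}. \tag{1.1}$$

**The general case.** The theorems of Sections 1.3 and 1.4 use only the following properties, and we prove them in this generality.

- $\mathcal U$ is a compact convex subset of a normed space of finite dimension $D$, and $\mathcal C$ is a nonempty class of measurable partial maps from $\mathcal X$ to $\mathcal U$.
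- $q$ is an affine map from $\mathcal U$ to the distributions on a finite set $\mathcal Z$, and it is 1-Lipschitz into $\ell_1$.
- $\ell:\mathcal U\times[0,1]\to[-1,1]$ is affine in each argument and 1-Lipschitz in the first. It is then 2-Lipschitz in the second.

An *instance* is a pair $(\mu,u)$ with $u\in\mathcal C$ and $\mu$ concentrated on the domain of $u$. It generates independent pairs $(X_j,Z_j)$ with $X_j\sim\mu$ and $Z_j\sim q(u(X_j))$. A learner is a function $f$ with values in $[0,1]$, and
$${\rm Reg}(f;\mu,u)=\mathbf E\,\ell\big(u(X_0),f(X_1,Z_1,\dots,X_n,Z_n;X_0)\big),\qquad \mathcal E_n=\inf_f\sup_{(\mu,u)}{\rm Reg}(f;\mu,u).$$
For selection models this agrees with the definition above. Other choices of $q$ give, for example, arbitrary models of label noise.

We make the customary measurability assumption. For Borel sets $A_j\subset\mathcal U$, the set of tuples $(x_0,\dots,x_n)$ for which some $u\in\mathcal C$ has $u(x_j)\in A_j$ for all $j$ is universally measurable, and learners may be universally measurable. This holds for countable $\mathcal X$, for classes with a Borel parametrization, and in our examples.

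## 1.3 A necessary and sufficient condition for learnability

The *conflict* of two states is the loss that a common prediction cannot avoid,
$$c(w,w')=\min_{r\in[0,1]}\max\{\ell(w,r),\ell(w',r)\}.$$
It changes by at most $\varepsilon$ if each state moves by at most $\varepsilon$.

**Definition 1.1** *A finite nonempty set $B\subset\mathcal U$ is **$\delta$-shattered** on a sequence $x_1,\dots,x_N$, with repetitions allowed, if for every $(v_1,\dots,v_N)\in B^N$ some $u\in\mathcal C$ is defined at all $x_i$ and satisfies $\|u(x_i)-v_i\|\le\delta$ for all $i$.*

*A pair $(B,B')$ is **free** if, for all $N$ and $\delta>0$, both sets are $\delta$-shattered on a common sequence of length $N$. The **price** of the problem is*
$$\Gamma=\sup\big\{c(w,w'):\ (B,B')\text{ free},\ w\in\operatorname{conv}B,\ w'\in\operatorname{conv}B',\ q(w)=q(w')\big\}. \tag{1.2}$$

*The **conflict dimension** $d(\gamma,\delta)$ is the supremum of the lengths of sequences on which two sets $B,B'$ are $\delta$-shattered whose convex hulls contain, respectively, states $w,w'$ with*
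$$\|q(w)-q(w')\|_1\le\delta,\qquad c(w,w')\ge\gamma .$$
*It is zero if there is no such sequence.*

By Carathéodory's theorem, sets of at most $D+1$ states suffice throughout.

**Theorem 1.2** *Let $\gamma\ge-1$ and $0<\delta\le1$.*

*(a) If $d(\gamma,\delta)\ge N\ge1$, then $\mathcal E_n\ge\gamma-(2n+1)\delta-n(n+1)/N$, even if $\mu$ is revealed to the learner.*

*(b) If $d=d(\gamma,\delta)$ is finite, then $\mathcal E_n\le\gamma+2\delta$ for all $n\ge C(d+1)\delta^{-C}$, where $C$ depends only on $\mathcal U$.*

*(c) We have $\lim_n\mathcal E_n=\Gamma$. In particular, the problem is learnable if and only if $\Gamma\le0$.*

For selection models $\mathcal U$ is a fixed simplex, so $C$ is a universal constant.

### 1.3.1 The lower bound

A learner that never sees a point twice sees only average states.

**Lemma 1.3** *Let $\mu$ put weights $\lambda_1,\dots,\lambda_N$ on $x_1,\dots,x_N$. Let $U_1,\dots,U_N$ be independent random states with means $w_i$. Let $u$ be a random member of $\mathcal C$, taking finitely many values, with $\|u(x_i)-U_i\|\le\delta$ for all $i$. Then every learner satisfies*
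$$\Big|\mathbf E\,{\rm Reg}(f;\mu,u)-\sum_i\lambda_i\,\ell(w_i,r_i)\Big|\le(n+1)\delta+n(n+1)\max_i\lambda_i .$$
*Here $r_i$ is its mean prediction at $x_i$ after $n$ independent observations $(x_I,Z)$ with $I\sim\lambda$ and $Z\sim q(w_I)$.*

Proof: Let $I_0,\dots,I_n$ be the indices of the test and training points. Replacing each $u(x_{I_j})$ by $U_{I_j}$ changes the law of the observations by at most $n\delta$ in $\ell_1$, and the loss by at most $\delta$. After this replacement, the expected loss given the indices and states is affine in each of $U_{I_0},\dots,U_{I_n}$.

If the indices are distinct, we may therefore substitute $w_{I_j}$ for $U_{I_j}$ without changing the mean. They fail to be distinct with probability at most $\binom{n+1}2\max_i\lambda_i$, and then the substitution costs at most $2$. Averaging the substituted expression over the indices gives $\sum_i\lambda_i\ell(w_i,r_i)$. ∎

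Proof of Theorem 1.2(a): Take $B,B',w,w'$ and a sequence of length $N$ as in Definition 1.1. Apply Lemma 1.3 with uniform weights, first to i.i.d. states in $B$ with mean $w$, and then to i.i.d. states in $B'$ with mean $w'$. The marginal is the same in both cases. The two average predictions $r,r'$ differ by at most $n\delta/2$, because $\|q(w)-q(w')\|_1\le\delta$. Hence $\max\{\ell(w,r),\ell(w',r')\}\ge\gamma-n\delta$, and the claim follows. ∎

### 1.3.2 The upper bound

The idea is to start from any prior that is hard to learn, and to reveal some of the hidden states. We can reveal enough to make further states nearly independent, yet too few to change the forecast of the next observation. Independence produces shattering. Two independent runs of this experiment then produce two shattered sets that look alike.

Partition $\mathcal U$ into $K$ Borel cells of diameter at most $\varepsilon$, where $K=O(\varepsilon^{-D})$. Fix a representative in each cell, and write $\hat v$ for the representative of $v$. The *pattern set* of $x_0,\dots,x_n$ is
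$$S=\big\{(\widehat{u(x_0)},\dots,\widehat{u(x_n)}):\ u\in\mathcal C\text{ is defined at all }x_j\big\}.$$
We write $S_I$ for its projection to the coordinates in $I$.

A *rule* is a learner that depends only on $S$ and $Z_1,\dots,Z_n$. The rules form a finite-dimensional cube, on which the regret is affine. Von Neumann's minimax theorem and compactness give
$$\mathcal E_n\le\min_{\text{rules }f}\ \sup_{(\mu,u)}{\rm Reg}(f;\mu,u)=\sup_\Lambda\ \min_{\text{rules }f}\ \mathbf E_\Lambda{\rm Reg}(f;\mu,u), \tag{1.3}$$
where $\Lambda$ ranges over finitely supported priors on instances.

Fix such a prior. Draw an instance and then $(X_j,Z_j)_{j=0}^n$, and put $V_j=u(X_j)$. Permuting the indices, also in the coordinates of $S$, preserves the joint law. A permuted $S$ carries the same information as $S$. We refer to these two facts as *symmetry*.

**Lemma 1.4** *Let $k,L\ge1$ be integers, and put $n_0=L^2k$, $n=n_0+Lk$ and $\tau=2(\log K)/L$. There are $a<n_0$ and $b\le(L-1)k$ with the following property. Put*
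$$\mathcal F=\sigma(S,Z_1,\dots,Z_a),\qquad \mathcal G=\sigma(\mathcal F,\hat V_{n_0+1},\dots,\hat V_{n_0+b}),\qquad J=\{n_0+b+1,\dots,n_0+b+k\}.$$
*For $j\in J\cup\{0\}$, let $w_j=\mathbf E[V_j|\mathcal G]$ and let $\nu_j$ be the law of $\hat V_j$ given $\mathcal G$. Let $\Theta$ be the Kullback–Leibler divergence of the law of $(\hat V_j)_{j\in J}$ given $\mathcal G$ from $\bigotimes_{j\in J}\nu_j$. Then*
$$\mathbf E\big\|q(w_0)-\mathbf E[q(w_0)|\mathcal F]\big\|_1^2\le2\tau,\qquad \mathbf E\,\Theta\le k\tau, \tag{1.4}$$
$$\Big(\bigotimes_{j\in I}\nu_j\Big)(S_I)\ge e^{-\Theta}\quad\text{for all }I\subset J. \tag{1.5}$$

Proof: Write $Z^a=(Z_1,\dots,Z_a)$ and $\hat V^b=(\hat V_{n_0+1},\dots,\hat V_{n_0+b})$. Define the conditional entropy and mutual information
$$e(a,b)={\rm Ent}(\hat V_0\,|\,S,Z^a,\hat V^b),\qquad \iota(a,b)={\rm I}(Z_0;\hat V^b\,|\,S,Z^a).$$
By symmetry and the chain rule,
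$$\sum_{a<n_0}\iota(a,b)={\rm I}(Z^{n_0};\hat V^b\,|\,S)\le Lk\log K.$$
Moreover, $e(a,b)$ is nonincreasing in $b$ and lies in $[0,\log K]$. Averaging over $a<n_0$ and $b\in\{0,k,\dots,(L-1)k\}$, we find a pair with
$$\iota(a,b)+\big[e(a,b)-e(a,b+k)\big]\le\tau .$$
Both terms are nonnegative.

Since $q$ is affine, $q(w_0)$ is the law of $Z_0$ given $\mathcal G$. Pinsker's inequality now gives the first bound in (1.4). Symmetry and the chain rule also give
$$\mathbf E\,\Theta=\sum_{i=0}^{k-1}\big[e(a,b)-e(a,b+i)\big]\le k\tau.$$
Finally, the event $(\hat V_j)_{j\in I}\in S_I$ has conditional probability one. The data processing inequality for this event is (1.5). ∎

A *copy* of $(w_j,\nu_j,\Theta)$ is obtained by redrawing $\hat V^b$ independently from its law given $\mathcal F$ and evaluating the same functions. By symmetry, the joint law of several copies of $w_j$ is the same for all $j\in J\cup\{0\}$.

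The next lemma turns (1.5) into shattering.

**Lemma 1.5** *For $j=1,\dots,t$, let $P_j$ be a distribution on a finite set $\Omega_j$, and let $A_j\subset\Omega_j$ be a nonempty set whose elements have mass at least $\beta>0$. For $Q\subset\prod_j\Omega_j$, call a set $I$ of indices **full** if the projection $Q_I$ contains $\prod_{j\in I}A_j$. If all full sets have at most $M$ elements, then*
$$\Big(\bigotimes_jP_j\Big)(Q)\le e^{M-\beta t/2}.$$

Proof: Let $\mathbf I$ contain each index independently with probability $\beta$. We show by induction on $t$ that $(\bigotimes_jP_j)(Q)\le{\rm P}(\mathbf I\text{ is full})$. The empty set is full exactly when $Q\neq\emptyset$, which settles $t=0$.

For the induction step, let $Q^\omega$ be the slice of $Q$ with first coordinate $\omega$. For $I\subset\{2,\dots,t\}$, put $g(I)=P_1\{\omega: I\text{ is full for }Q^\omega\}$. If $I$ is not full for $Q$, then $g(I)=0$. If $I\cup\{1\}$ is not full for $Q$, some $\omega\in A_1$ is excluded, so $g(I)\le1-\beta$. Thus
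$$g(I)\le(1-\beta)\mathbf 1\{I\text{ is full}\}+\beta\,\mathbf 1\{I\cup\{1\}\text{ is full}\}.$$
The induction hypothesis for the slices bounds $(\bigotimes_jP_j)(Q)$ by $\mathbf E\,g(\mathbf I\setminus\{1\})$, which completes the step.

Finally, ${\rm P}(|\mathbf I|\le M)\le2^M\,\mathbf E\,2^{-|\mathbf I|}=2^M(1-\beta/2)^t\le e^{M-\beta t/2}$. ∎

The last lemma explains why pairs suffice in (1.2).

**Lemma 1.6** *Let $w,w'$ be i.i.d. states taking finitely many values. Let $t\ge-1$ and $\theta={\rm P}(c(w,w')>t)^{1/2}$. Then $\min_r\mathbf E\,\ell(w,r)\le t+4\theta$.*

Proof: We may assume $\theta<1/2$. Write $\{r\in[0,1]:\ell(w,r)\le t\}=[r_-(w),r_+(w)]$, with $r_-=2$ and $r_+=-1$ if the set is empty. If $r_+(w')<r_-(w)$, the two sets are disjoint and $c(w,w')>t$.

Let $r$ be the smallest value of $r_-$ with ${\rm P}(r_->r)\le\theta$. Then ${\rm P}(r_-\ge r)>\theta$. By independence, ${\rm P}(r_+<r)\,{\rm P}(r_-\ge r)\le\theta^2$, so ${\rm P}(r_+<r)\le\theta$. Hence $r_-\le r\le r_+$ with probability at least $1-2\theta>0$. In particular $r\in[0,1]$. Since $\ell\le t+2$ always, the claim follows. ∎

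Proof of Theorem 1.2(b): Put
$$\varepsilon=\delta/5,\qquad \alpha=\frac{\varepsilon}{K(1+\operatorname{diam}\mathcal U)},\qquad M=K^{2D+2}d .$$
Let $L$ and $k$ be the smallest integers exceeding $48(\log K)/(\alpha\varepsilon)^2$ and $4M/(\alpha\varepsilon)^2$, respectively. Then $n=(L^2+L)k\le C(d+1)\delta^{-C}$. Since $\mathcal E_n$ is nonincreasing, it suffices to treat this $n$. Fix a prior, apply Lemma 1.4, and mark a second copy by primes. Call $j$ *bad* if
$$\|q(w_j)-q(w_j')\|_1\le\varepsilon\quad\text{and}\quad c(w_j,w_j')>\gamma+2\varepsilon .$$

Consider a bad $j\in J$. The mean of $\nu_j$ is within $\varepsilon$ of $w_j$. Conditioning $\nu_j$ on its atoms of mass at least $\alpha$ moves that mean by at most $K\alpha\operatorname{diam}\mathcal U\le\varepsilon$. By Carathéodory's theorem, there is a set $B_j$ of at most $D+1$ such atoms whose convex hull contains a state $v_j$ within $2\varepsilon$ of $w_j$. Define $B_j'$ and $v_j'$ in the same way. Then
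$$\|q(v_j)-q(v'_j)\|_1\le\delta,\qquad c(v_j,v_j')\ge\gamma .$$

Let $J^*$ be the set of bad indices in $J$. Apply Lemma 1.5 on $J^*$ with
$$P_j=\nu_j\otimes\nu_j',\qquad A_j=B_j\times B_j',\qquad \beta=\alpha^2,\qquad Q=S_{J^*}\times S_{J^*}.$$
If $I$ is full, then $S_I$ contains both $\prod_IB_j$ and $\prod_IB_j'$. At most $d$ indices of $I$ can share the same pair $(B_j,B_j')$, since both sets are $\delta$-shattered on the corresponding sample points. There are at most $K^{2D+2}$ pairs, so $|I|\le M$. Lemma 1.5 and (1.5) give
$$\alpha^2|J^*|/2\le M+\Theta+\Theta'.$$
Taking expectations and using symmetry, we obtain ${\rm P}(0\text{ is bad})\le(2M/k+4\tau)/\alpha^2$.

By (1.4), $\mathbf E\|q(w_0)-q(w_0')\|_1^2\le8\tau$. Markov's inequality and $\alpha\le\varepsilon$ therefore yield
$${\rm P}\big(c(w_0,w_0')>\gamma+2\varepsilon\big)\le\frac{2M/k+12\tau}{\alpha^2}\le\varepsilon^2 .$$
Given $\mathcal F$, the states $w_0,w_0'$ are i.i.d. Lemma 1.6 and Jensen's inequality provide an $\mathcal F$-measurable $r$ with
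$$\mathbf E\,\ell(V_0,r)=\mathbf E\,\ell(w_0,r)\le\gamma+6\varepsilon\le\gamma+2\delta .$$
This $r$ is a rule. Since the prior was arbitrary, (1.3) finishes the proof. ∎

Proof of Theorem 1.2(c): If $w,w'$ qualify in (1.2), then $d(c(w,w'),\delta)=\infty$ for all $\delta$. Part (a) gives $\mathcal E_n\ge\Gamma$ for every $n$.

Conversely, suppose $d(\gamma,\delta)=\infty$ for all $\delta$. Take witnesses of length $N$ and tolerance $1/N$, listing $D+1$ states for each of the two sets. Along a subsequence, the states and the convex weights converge. The two limit sets are shattered on the same sequences with tolerances tending to zero, so they form a free pair. The limit combinations have the same $q$ and conflict at least $\gamma$. Hence $\Gamma\ge\gamma$.

For $\gamma>\Gamma$, it follows that $d(\gamma,\delta)$ is finite for some $\delta$, and thus for all smaller $\delta$. Part (b) gives $\lim_n\mathcal E_n\le\gamma$. ∎

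### 1.3.3 Interpretation

The two bounds match up to a polynomial. Put $\bar d(\gamma)=\sup\{N\ge1:d(\gamma,1/N)\ge N\}$, with $\sup\emptyset=0$.

**Corollary 1.7** *Let $n(\gamma)$ be the least $n$ with $\mathcal E_n\le\gamma$. For $\gamma\ge0$ and $0<\varepsilon<1$, and a constant $C'$ depending only on $\mathcal U$,*
$$\sqrt{\varepsilon\,\bar d(\gamma+\varepsilon)}-2\ \le\ n(\gamma)\ \le\ C'\big(\bar d(\gamma-\varepsilon)+1/\varepsilon\big)^{C'} .$$

Proof: Use Theorem 1.2 with $\delta=1/N$. The error term in (a) is then at most $(n+2)^2/N$. In (b), take $N=\max\{\bar d(\gamma-\varepsilon)+1,\lceil2/\varepsilon\rceil\}$, so that $d(\gamma-\varepsilon,1/N)<N$. ∎

Formula (1.2) covers three reasons for failure. Singletons $B,B'$ on a repeated point express a lack of identification. The case $w=w'$ expresses too much capacity. For example, without selection and without assumptions on the labels, $\Gamma$ is $0$ or $1/2$ according to whether the VC dimension of $H$ is finite. The remaining configurations arise when selection and capacity interact.

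As an example of the third kind, let $\mathcal X$ be infinite and let $H$ contain all classifiers. Assume that the test regression function does not change sign, that $p(s=1|x)\ge\kappa$ with $0<\kappa\le1/2$, and that Hein's selection index
$$\frac{p(s=1|+,x)-p(s=1|-,x)}{p(s=1|+,x)+p(s=1|-,x)}$$
is at most $\sigma\in(0,1)$ in absolute value. The training Bayes classifier then has excess risk at most $\sigma$ [Hein, 2009, Corollary 1.4].

Let $B$ consist of two states with $h=+1$. In the first, $y=+1$ and $\pi=\kappa$. In the second, the label is a fair coin, negatives are always selected, and positives are selected with probability $(1-\sigma)/(1+\sigma)$. Giving the first state weight $\lambda=\sigma/(\sigma+\kappa+\sigma\kappa)$ makes the law of $z$ symmetric. Taking the mirror image for $B'$, we get $\Gamma\ge\lambda/2$ from (1.1). For $\kappa\ll\sigma$, every learner thus has worst-case regret close to $1/2$ at every sample size, however small $\sigma$ is.

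## 1.4 Assumptions on the test marginal

Some assumptions concern masses. They say, for instance, that a cluster is large, that few points violate the cluster assumption, or that the class probabilities are known. These are conditions on the law $\mu_u$ of the state $u(X)$. States may carry additional coordinates for this purpose, such as a cluster indicator or, for bounded Euclidean inputs, $x$ itself.

Let $\phi$ be any continuous function on the space ${\rm Prob}(\mathcal U)$, which is compact in the weak topology. Put
$$\mathcal E_n(\phi)=\inf_f\sup_{(\mu,u)}\big[{\rm Reg}(f;\mu,u)-\phi(\mu_u)\big].$$
The guarantee ${\rm Reg}\le\phi(\mu_u)+o(1)$ is uniformly attainable exactly when $\lim_n\mathcal E_n(\phi)\le0$. To impose a closed condition on $\mu_u$ up to a small tolerance, let $\phi$ be $0$ where it holds and $2$ outside a small neighborhood.

Information can now pass between regions of $\mathcal X$, so pairs have to be replaced by arrays.

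**Definition 1.8** *An **array** consists of probability weights $\lambda_i$ on finitely many regions $i$, and of laws $\nu_i^t\in{\rm Prob}(\mathcal U)$, $t=1,\dots,T$, with means $w_i^t$, such that $q(w_i^t)$ does not depend on $t$. Its **value** is*
$$\min_{r_i\in[0,1]}\ \max_t\Big[\sum_i\lambda_i\,\ell(w_i^t,r_i)-\phi\Big(\sum_i\lambda_i\nu_i^t\Big)\Big].$$
*It is **free** if for all $N$ and $\delta>0$ there are points $x_{i,1},\dots,x_{i,N}$ with the following property. For every $t$ and every choice of $v_{i,l}\in\operatorname{supp}\nu_i^t$, some $u\in\mathcal C$ satisfies $\|u(x_{i,l})-v_{i,l}\|\le\delta$ for all $i,l$.*

**Theorem 1.9** *For every continuous $\phi$, the limit of $\mathcal E_n(\phi)$ is the supremum of the values of the free arrays.*

Proof: For the lower bound, take a free array and give $x_{i,l}$ weight $\lambda_i/N$. For fixed $t$, draw independent states $U_{i,l}\sim\nu_i^t$. Round them to finite $\delta$-nets of the supports and realize the rounded pattern by some $u\in\mathcal C$. Lemma 1.3 applies with tolerance $2\delta$.

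As $N\to\infty$ and $\delta\to0$, the mean regret is $\sum_i\lambda_i\ell(w_i^t,r_i)+o(1)$, uniformly over learners. The average predictions $r_i$ do not depend on $t$. Also $\mu_u\to\sum_i\lambda_i\nu_i^t$ in probability. So $\mathcal E_n(\phi)$ is at least the value of the array.

For the upper bound, write $E^*=\lim_n\mathcal E_n(\phi)$ and fix $T$. For a distribution $Q$ of tuples $(\nu^1,\dots,\nu^T)\in{\rm Prob}(\mathcal U)^T$, with means $w^t$, define
$$F(Q)=\int\min_r\frac1T\sum_t\ell(w^t,r)\,dQ-\frac1T\sum_t\phi\Big(\int\nu^t\,dQ\Big).$$
This function is bounded and weakly continuous.

For $k\ge2$, take cells of diameter at most $1/k$, put $\alpha=1/(kK)$, and choose $L$ so large that $k\tau\le\alpha^k/k$. Relation (1.3) remains valid after subtracting $\phi(\mu_u)$. Hence there is a prior for which, in the notation of Lemma 1.4,
$$\mathbf E\min_r\mathbf E[\ell(w_0,r)|\mathcal F]-\mathbf E\,\phi(\mu_u)\ge E^*-1/k. \tag{1.6}$$
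Take $T$ copies $(w_j^t,\nu_j^t,\Theta^t)$. Let $\tilde\nu_j^t$ be $\nu_j^t$ conditioned on its atoms of mass at least $\alpha$. This removes mass at most $1/k$, and the new mean is within $O(1/k)$ of $w_j^t$. Let $Q_k$ be the empirical distribution of the tuples $(\tilde\nu_j^1,\dots,\tilde\nu_j^T)$, $j\in J$. We record three facts as $k\to\infty$.

(i) With probability at least $1-T/k$, we have $\prod_{j\in J}\operatorname{supp}\tilde\nu_j^t\subset S_J$ for all $t$. Indeed, a missing pattern has product mass at least $\alpha^k$, so (1.5) forces $\Theta^t\ge\alpha^k$. Now use (1.4) and Markov's inequality.

(ii) By (1.4) and symmetry, $\int\sum_t\|q(w^t)-q(w^1)\|_1\,dQ_k\to0$ in mean.

(iii) We have $\mathbf E\,F(Q_k)\ge E^*-2/\sqrt T-o(1)$. To see this, compare the two terms of $F$ with those of (1.6). The minima over $r$ are attained in $\{0,1\}$. For each of these two values, the average of $T$ copies of $\ell(w_0,r)$ has conditional standard deviation at most $1/\sqrt T$. With symmetry, this handles the first term.

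For the second term, consider the empirical law of $(\hat V_j)_{j\in J}$. By the law of large numbers given the instance, its distance to $\mu_u$ tends to zero in probability. The same holds for its distance to $\frac1k\sum_{j\in J}\nu_j$ under $\bigotimes_j\nu_j$. It then holds under the true conditional law, by Pinsker's inequality and $\mathbf E\,\Theta\to0$. Both laws of large numbers are uniform, since each continuous test function gives variance $O(1/k)$. Uniform continuity of $\phi$ proves (iii).

Since $F$ is bounded, we can fix an outcome for each large $k$ such that the inclusions in (i) hold, the integral in (ii) tends to zero, and $\liminf F(Q_k)\ge E^*-2/\sqrt T$. Pass to a subsequence with $Q_k\to Q$. By (ii), every tuple in the support of $Q$ has $q(w^1)=\dots=q(w^T)$.

Approximate $Q$ by a distribution on finitely many tuples $\theta_i$ of its support, with $F\ge E^*-3/\sqrt T$. This is an array. Its value is at least $E^*-3/\sqrt T$, because a maximum over $t$ dominates the average.

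It remains to show that the array is free. Fix $N$ and $\delta$. Cover the support of each law in $\theta_i$ by finitely many open balls of radius $\delta/4$ centered in that support. The tuples whose laws give positive mass to all the respective balls form an open neighborhood of $\theta_i$. It has positive $Q$-measure, so the number of indices $j\in J$ whose tuple lies in it tends to infinity.

For large $k$, choose $N$ such indices for each $i$, all distinct. On these indices, every pattern from the supports of the $t$-th laws is within $\delta/2$ of a pattern from the sets $\operatorname{supp}\tilde\nu^t_j$. By (i), a member of $\mathcal C$ realizes the latter within $1/k\le\delta/2$ on the corresponding sample points. The array is thus free, and $T\to\infty$ completes the proof. ∎

As an illustration, consider Hein's proposal to spread certified labels over a cluster. Take one infinite cluster on which $\eta$ does not change sign, let $H$ contain all classifiers, and leave the selection arbitrary. Write $q_\pm$ for the probability of $z=\pm1$ given $x$. The label at $x$ is certified when $\max(q_+,q_-)>1/2$. The label of the whole cluster is therefore identified as soon as
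$$\zeta=\int\big(2\max(q_+,q_-)-1\big)_+\,d\mu$$
is positive. For learning under the assumption $\zeta\ge\zeta_0$, however, the threshold is $\zeta_0=1/3$.

If $\eta\ge0$, then $q_-\le1/2$, and so $q_+-q_-\ge\frac32(2q_+-1)_+-\frac12$. Thus $\mathbf E\,z\ge(3\zeta-1)/2$, and a majority vote succeeds for $\zeta_0>1/3$.

For $\zeta_0<1/3$, take one region and two states with $h=+1$. The first has weight $1/3$ and $z=+1$ surely. The second has weight $2/3$ and a fair label, with exactly the negatives selected. Then $\zeta=1/3$ and $z$ is uniform. Together with its mirror image this is a free array. Let $\phi\ge0$ equal $0$ for $\zeta\ge1/3$ and $2$ for $\zeta\le\zeta_0$. Theorem 1.9 shows that the minimax regret is at least $1/6$.

## 1.5 The exact value of unlabeled data

We return to selection models with unrestricted marginals. Hein [2009] observed that his two types of unlabeled data describe the same distribution once $p(s=1)$ is known. He also argued that without $p(s=1)$ the marginal does not restrict the selection index. Both statements have exact counterparts for learning, in every model.

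Let $\Gamma_0$ be the supremum in (1.2) with the condition $q(w)=q(w')$ replaced by $\eta_{\rm tr}(w)=\eta_{\rm tr}(w')$.

**Theorem 1.10** *(a) The minimax regret in scheme 1 converges to $\Gamma$.*

*(b) If $p(s=1|x)\ge\kappa>0$ throughout the model, the minimax regret in scheme 0 converges to $\Gamma_0$.*

*Neither limit changes if $\mu$ is revealed to the learner.*

Proof: (a) Scheme 2 with $2n$ draws simulates scheme 1 with $n$ draws, which gives the lower bound. For the upper bound we combine the subtraction used in positive-unlabeled learning [du Plessis et al., 2014] with a U-statistic [Hoeffding, 1948].

Take scheme 1 data of size $N$, with additional unlabeled points $X_i'$. Writing $[\cdot]$ for a point mass, form the signed measures
$$\Xi_i=[X_i',0]+s_i\big([X_i,Y_i]-[X_i,0]\big).$$
They are observable and i.i.d., have total variation norm at most $3$, and have the law of $(x,z)$ as their mean.

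Let $f$ be a scheme 2 learner for sample size $n$, with mean prediction $\bar f(x)$. For an $n$-element set $I\subset\{1,\dots,N\}$, put $G_I(x)=\int f(\cdot\,;x)\,d\bigotimes_{i\in I}\Xi_i$. Its mean is $\bar f(x)$. If $|I\cap I'|=j$, conditioning on the common indices bounds the covariance of $G_I(x)$ and $G_{I'}(x)$ by $9^j$. The covariance is zero for $j=0$.

The fraction of pairs with overlap $j$ is at most $\binom nj(n/N)^j$. So the average of all $G_I(x)$ has variance at most $e^{9n^2/N}-1$. Clipped to $[0,1]$, it is a scheme 1 learner whose regret exceeds that of $f$ by at most $2(e^{9n^2/N}-1)^{1/2}$. Let $N\to\infty$ and then $n\to\infty$.

(b) For the lower bound, take $w,w'$ as in the definition of $\Gamma_0$, and a scheme 0 learner for $n$ points. Run it on the first $n$ selected points among $n'$ scheme 2 draws. The probability that there are fewer than $n$ such points tends to zero as $n'\to\infty$, uniformly, since $\pi\ge\kappa$.

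Apply Lemma 1.3 as in the proof of Theorem 1.2(a). When the observations have law $q(w)$ at every point, the law of the selected sample depends on $w$ only through $\eta_{\rm tr}(w)$. The average predictions for $w$ and $w'$ therefore differ by $o(1)$ as $n'\to\infty$. Letting first $N\to\infty$ and $\delta\to0$, and then $n'\to\infty$, bounds the minimax regret below by $c(w,w')$.

For the upper bound, map each state $w$ with $\pi(w)\ge\kappa$ to the measure $\Psi(w)=w/\pi(w)$. This is a homeomorphism onto the compact convex set of measures $v$ with $v(s=1)=1$ and total mass $|v|\le1/\kappa$. Extend $\ell$ linearly, and define
$$\tilde q(v)=v(y=\cdot\,,\,s=1),\qquad \tilde\ell(v,r)=\tfrac\kappa2\big(\ell(v,r)-\Gamma_0|v|\big).$$
With the class of maps $\Psi\circ u$, this falls under the general case of Section 1.2.

Free pairs of the new class correspond to free pairs of the old one, and $\Psi^{-1}(v)=v/|v|$ maps convex hulls into convex hulls. Equal $\tilde q$ means equal $\eta_{\rm tr}$. By the definition of $\Gamma_0$, the new problem therefore has price at most zero. Theorem 1.2 provides learners with regret at most $\varepsilon_n\downarrow0$ for it.

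Under the training marginal $\mu_{\rm tr}$, the data of the new problem are exactly the scheme 0 data, and
$$\int\tilde\ell\big(\Psi(u(x)),f(x)\big)\,d\mu_{\rm tr}=\frac{\kappa}{2\,p(s=1)}\big(R(f)-R(h)-\Gamma_0\big).$$
The original regret is thus at most $\Gamma_0+2\varepsilon_n/\kappa$. ∎

The conditions defining $\Gamma$ and $\Gamma_0$ differ by the single linear equation $\pi(w)=\pi(w')$. In the limit, this equation is the whole contribution of unlabeled data. It can be decisive, as the bivariate probit form of Heckman's model shows.

On $\mathcal X=\mathbb R^m$, let
$$y=\operatorname{sign}(\langle\beta,x\rangle+\beta_0-\xi_1),\qquad s=\mathbf 1\{\xi_2\le g(x)\}.$$
Here $(\xi_1,\xi_2)$ is independent of $x$ and standard bivariate normal, with known correlation $\varrho\in(0,1)$. Let $\Phi$ be the normal distribution function. Suppose the selection probability $\Phi(g(x))$ is an arbitrary measurable function with values in a known finite set $\Sigma\subset(0,1)$. Let $H$ contain all classifiers.

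**Corollary 1.11** *For every $\Sigma$, the law of $(x,z)$ identifies the test distribution. The problem is learnable in scheme 0 if and only if $|\Sigma|=1$. It is learnable in schemes 1 and 2 if and only if $|\Sigma|\le2$.*

Proof: With $p=p(+|x)$ and $\pi=p(s=1|x)$, we have
$$q_+=G(p,\pi)=\int_0^\pi\Phi\Big(\frac{\Phi^{-1}(p)-\varrho\,\Phi^{-1}(t)}{\sqrt{1-\varrho^2}}\Big)\,dt .$$
As $p$ runs through $[0,1]$, this increases strictly and continuously from $0$ to $\pi$. That proves identification. Also, $G(1/2,\cdot)$ is strictly concave.

The sets $\{x:p(+|x)>t\}$ are half-spaces, which have finite VC dimension. So all states in one set of a free pair share the same $p$. If $|\Sigma|=1$, then $\eta_{\rm tr}(w)$ determines this $p$. If $|\Sigma|=2$, then $\pi(w)$ determines the weights of the two selection probabilities, after which $q(w)$ determines $p$. In either case $w$ and $w'$ have the same $p$, and its Bayes label shows $c(w,w')\le0$.

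Conversely, take $\beta=0$. For $0<t<1/2$, the states with $p=1/2-t$, $h=-1$, $\pi\in\Sigma$ and those with $p=1/2+t$, $h=+1$, $\pi\in\Sigma$ form a free pair. By (1.1), their convex combinations have conflict $t$.

If $\pi_1<\pi_2$ lie in $\Sigma$, consider the equation
$$G(\tfrac12-t,\pi_1)/\pi_1=G(\tfrac12+t,\pi_2)/\pi_2 .$$
If $\pi_1<\pi_2<\pi_3$ lie in $\Sigma$, write $\pi_2=\lambda\pi_1+(1-\lambda)\pi_3$ and consider
$$G(\tfrac12-t,\pi_2)=\lambda\,G(\tfrac12+t,\pi_1)+(1-\lambda)\,G(\tfrac12+t,\pi_3).$$
In both equations the left side is larger at $t=0$, by strict concavity, and smaller at $t=1/2$. Each has a solution in $(0,1/2)$. The first gives $\Gamma_0>0$ and the second gives $\Gamma>0$. ∎

## 1.6 Reweighting and comparison classes of small capacity

When $H$ does not contain the Bayes classifier, the usual remedy for covariate shift is to estimate importance weights from unlabeled data. One can sometimes dispense with them by performing well under a whole class of reweightings at once [Rothblum and Yona, 2021, Kim et al., 2022]. We show that, as far as learnability is concerned, this is always possible.

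Let $\mathcal P$ be any class of functions $\mathcal X\to[0,1]$, and let $\Pi$ be any class of functions $\mathcal X\to[\kappa,1]$, where $\kappa>0$. In the corresponding *covariate shift model*, $y$ and $s$ are independent given $x$, with $p(+|\cdot)\in\mathcal P$ and $p(s=1|\cdot)\in\Pi$.

**Theorem 1.12** *For all $\mathcal P$, $\Pi$ and $H$, if the covariate shift model is learnable in scheme 2 with $\mu$ revealed, then it is learnable in scheme 0.*

Proof: We show that $\Gamma_0>0$ implies $\Gamma>0$. Let $(B,B')$ be free, and let $w,w'$ be convex combinations with equal $\eta_{\rm tr}$ and $c(w,w')>0$. Each state in $B\cup B'$ is a limit of states of the model, so it is described by a triple $(h,p,\pi)$.

Write $B_h,B_p,B_\pi$ for the coordinate projections of $B$, and likewise for $B'$. The three coordinates of a pattern can be realized independently in $H$, $\mathcal P$ and $\Pi$. Hence any two products of these projections, with each factor taken from $B$ or from $B'$, form a free pair. Both signs occur in $B_h\cup B_h'$, since otherwise predicting $h$ would give $c(w,w')\le0$.

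Say that $B$ *straddles* if $B_p$ contains values $p_1<1/2<p_2$. Up to exchanging $B$ and $B'$, there are three cases.

First, suppose that $B$ straddles and $B_h$ contains both signs. Let $v$ be the average of $(-1,p_1,\pi)$ and $(+1,p_2,\pi)$ for some $\pi\in B_\pi$. By (1.1), $\Gamma\ge c(v,v)>0$.

Second, suppose that $B$ straddles and $B_\pi$ contains $\pi_1<\pi_2$. The four product laws of $(y,s)$ with parameters $(p_i,\pi_j)$ are linearly independent. Their convex hull therefore contains a neighborhood, among all laws of $(y,s)$, of the product law with parameters $(\frac12,\frac{\pi_1+\pi_2}2)$. Move a little mass between $(+1,0)$ and $(-1,0)$, in either direction. This gives two laws in the hull with the same $q$ and with $\eta=\pm t$ for some $t>0$. Attaching $h=\pm1$, respectively, gives $\Gamma\ge t/2$.

In the remaining case, each of $B,B'$ either does not straddle or has constant $h$ and $\pi$. We claim that predicting the sign of $\eta_{\rm tr}(w)$, with ties broken in any way, has loss at most zero at $w$. If $h$ and $\pi$ are constant, this follows from $\eta_{\rm tr}(w)=\eta(w)$ and (1.1). If all $p\ge1/2$, then $+1$ is optimal for every state of $B$ and $\eta_{\rm tr}(w)\ge0$. Equality forces $p=1/2$ on all states of positive weight, and then both predictions have loss zero. The case $p\le1/2$ is symmetric. The same prediction works for $w'$, which contradicts $c(w,w')>0$. ∎

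The theorem relies on the learner being allowed to leave $H$. For learners confined to $H$, unlabeled data can be necessary [Ben-David and Urner, 2014].

When $\mathcal P$ and $\Pi$ are unrestricted, the price can be computed.

**Corollary 1.13** *Let $H$ have finite VC dimension and contain two classifiers that disagree on an infinite set. Consider either covariate shift with $p(s=1|x)\ge\kappa$, or arbitrary selection with $p(s=1|x,y)\ge\kappa$, with no further restriction. For both models and all three schemes, the minimax regret converges to*
$$\frac{1-\kappa}{2(1+\kappa)} .$$

Proof: We first bound $\Gamma_0$ for the larger model. Finite VC dimension forces $h$ to be constant on each set of a free pair. If $c(w,w')>0$, then by (1.1) we may assume that $h=+1$ in $w$, that $h=-1$ in $w'$, and that $a=\eta(w)$ and $b=-\eta(w')$ are positive. Then $c(w,w')=ab/(a+b)\le(a+b)/4$.

The inequalities $w(y,s=1)\ge\kappa\,w(y)$ survive limits and convex combinations. Equality of $\eta_{\rm tr}$ therefore gives
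$$\kappa^2(1+a)(1+b)\le(1-a)(1-b).$$
Convexity of $\operatorname{artanh}$ on $[0,1)$ yields $(a+b)/2\le(1-\kappa)/(1+\kappa)$, which is the upper bound.

For the lower bound on $\Gamma$, take an infinite set on which one member of $H$ is $+1$ and another is $-1$. Mix the covariate shift states $(h,p,\pi)=(+1,1,\kappa)$ and $(+1,0,1)$ with weights $1/(1+\kappa)$ and $\kappa/(1+\kappa)$. The law of $z$ is symmetric and $\eta=(1-\kappa)/(1+\kappa)$. This mixture and its mirror image attain the bound. ∎

These two results answer the question about reweighting at the level of limiting minimax regret. Under covariate shift, whenever estimated weights lead to vanishing regret, some learner achieves the same without unlabeled data. In the unrestricted case the true weights would still give vanishing regret, but no estimate can take their place. There, covariate shift has the same price as arbitrary dependence of the selection on the label.

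## 1.7 Conclusion

For every assumption on the conditional distribution of label and selection, the limiting minimax regret is the largest conflict between two freely varying families of mechanisms that look alike on average. This decides which assumptions make sample selection bias correctable, and it measures what unlabeled data contribute. With arrays in place of pairs, it also decides which guarantees depending continuously on the law of the states are attainable.

The learner behind the upper bound is not computationally efficient, and the exponent in its sample bound is large. The exact sample complexity and efficient algorithms for natural models remain open. So does the corresponding formula for learners that must output a member of the comparison class.
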